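# DEPLOYMENT WITHOUT RECOVERY: A SQUARE-ROOT LIMIT ON WORST-CASE SAVINGS FOR LINEAR SURROGATE CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering a graph-induced surrogate with $D$ coefficients takes $D$ simulator calls. A user, however, needs only a good deployment. We ask how much cheaper this can be in the worst case, for adaptive randomized algorithms with exact calls. On every interaction graph, $q\ge1$ calls find an optimal deployment with worst-case probability at most $q/D$. Our main result covers every $D$-dimensional linear space of objectives that contains the constants. For $0<\varepsilon\le0.49$, reaching regret at most $\varepsilon$ times the objective's range with probability $2/3$ requires $\Omega(\min\{\sqrt{D/\varepsilon},D/\log D\})$ calls, and $\Omega(D)$ calls if $\varepsilon\le1/D$. This holds even with arbitrary linear measurements of the coefficients. The Lanczos method meets the bound within a factor $O(\log D)$ for quadratic forms on the sphere. A square-root saving also occurs for pairwise graph-induced surrogates: on complete bipartite graphs with no cardinality limit, $O(\sqrt D\log^5D)$ calls suffice at $\varepsilon=0.45$.

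## 1 INTRODUCTION

Choosing a good intervention might take far fewer simulations than learning the model that scores it. Anonymous (2027), which we call the source paper, assigns one coefficient to each small clique of an interaction graph. It recovers all $D$ coefficients with $D$ calls and then maximizes the recovered function. Its Proposition 2 shows that recovery needs this many calls. Its authors note that the proposition concerns recovery, and they study deployment quality by experiment.

The two tasks can have different costs. A symmetric $r\times r$ matrix has about $r^2/2$ parameters, yet $O(r\log r)$ values of its quadratic form suffice to find a near-maximizer on the sphere. Another surrogate class might allow a larger saving, perhaps a binary search with $\log D$ calls. How far below $D$ can the cost of deployment fall?

We answer in three steps. **First**, we embed unstructured search among $D$ items in the exact deployment problem of any linear class on a finite domain. **Next**, we treat approximate deployment. An optimizer certifies lower bounds on a norm of the coefficients. We show that a cheap certificate would make Gaussian vectors unusually short on a subspace of small codimension, which is impossible in suitable coordinates. **Finally**, we give classes in which the remaining saving is achieved. Our contributions are:

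1. **Exact deployment.** On a finite domain, success probability $p$ costs between $pD-1$ and $pD$ expected calls in the worst case.
2. **A lower bound for every linear class.** Relative regret $\varepsilon\le0.49$ costs $\Omega(\min\{\sqrt{D/\varepsilon},D/\log D\})$ calls in the worst case. Up to one logarithm, the leading-eigenvector problem is therefore the easiest problem of its dimension.
3. **A square-root saving for a pairwise surrogate.** For complete bipartite interaction graphs with no cardinality limit, relative regret $0.45$ costs $\sqrt D$ calls up to logarithmic factors.

## 2 Related Work

**Recovery from exact queries.** Gaussian priors are a classical tool for randomized recovery bounds (Heinrich, 1992). Van Doornmalen et al. (2026) prove that uniform recovery of low-degree Boolean polynomials needs $\Omega(D)$ noiseless queries, even with randomization. Sparse polynomials can be recovered faster (Erginbas et al., 2026). Recovery bounds do not apply to an algorithm that returns only a maximizer.

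**Exact optimization.** The cut-dimension method of Graur et al. (2020) bounds deterministic query complexity by the dimension spanned by tied optima. Plevrakis et al. (2024) show that deterministic exact max-cut needs quadratically many queries. The deterministic case of our Theorem 1 is essentially the cut-dimension argument. We extend it to bounded-error algorithms, with the sharp dependence on success probability.

**Eigenvector computation.** Kuczyński and Woźniakowski (1992) analyze the Lanczos method. Lower bounds for eigenvector and related problems are known for matrix–vector products (Simchowitz et al., 2018; Braverman et al., 2020; Bakshi and Narayanan, 2023) and bilinear queries (Needell et al., 2022). These arguments are specific to matrices. Ours allows any linear class and arbitrary scalar linear measurements. We know of no earlier bound of order $\sqrt{D/\varepsilon}$ in this generality.

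**Borrowed tools.** We use the inequalities of Anderson (1955) and Prékopa (1973), and the determinant-maximizing coordinates of Lewis (1979). Our strategy was suggested by the decision-tree bound of O'Donnell et al. (2005), together with the analogy between monotone functions and symmetric convex sets (De et al., 2022). Our algorithm combines Krivine's rounding (Krivine, 1979; Alon and Naor, 2006), Grothendieck factorization by eigenvalue minimization (Tropp, 2009), and random sketching of matrix functions (Arora and Kale, 2007).

## 3 Call Budgets for Deployment

### 3.1 Deployment contract

Let $H$ be a graph on a shortlist $S$, and let $1\le d\le k$. Deployments form the family $\mathcal X_k(S)=\{B\subseteq S:|B|\le k\}$. Write $\mathcal C_d(H)$ for the nonempty cliques of size at most $d$. The source paper's class is

$$\mathcal G_{H,d}=\Big\{B\mapsto\theta_\varnothing+\sum_{U\in\mathcal C_d(H)}\theta_U\mathbf 1\{U\subseteq B\}\Big\},$$

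of dimension $D=1+|\mathcal C_d(H)|$.

More generally, a *linear class* $\mathcal G$ is a vector space of continuous real functions on a compact set $X$. We require that it contain the constants and have finite dimension $D\ge2$.

An algorithm knows $\mathcal G$ and makes adaptive, randomized calls to an unknown $F\in\mathcal G$. Each call returns one exact value. Computation is free, and the returned deployment need not have been evaluated. An *$\varepsilon$-deployment* is a point $\widehat B$ with

$$\max F-F(\widehat B)\le\varepsilon\operatorname{osc}F,\qquad\operatorname{osc}F=\max F-\min F.$$

Let $Q_\varepsilon(\mathcal G)$ be the least call budget that yields an $\varepsilon$-deployment with probability at least $2/3$ for every $F\in\mathcal G$. Interpolation gives $Q_\varepsilon(\mathcal G)\le D$. Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Exact deployment

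We begin with algorithms that must return an optimum.

**Theorem 1 (Exact deployment).** *Let $\mathcal G$ be a linear class on a finite domain. Suppose an algorithm returns a maximizer with probability at least $p$ for every $F\in\mathcal G$.*

*(a) If it makes at most $q\ge1$ calls, then $q\ge pD$.*

*(b) If it makes at most $q$ calls in expectation on every input, then $q\ge pD-1$.*

*For $\mathcal G_{H,d}$, both bounds also hold for the following task: return any deployment strictly better than $\varnothing$ if one exists, and return $\varnothing$ otherwise.*

Running full recovery with probability $p$ matches (b) within one call. Part (a) is attained when $H$ is complete and $d=k$, by evaluating $q\le D$ distinct random deployments and keeping the best.

The proof works in an arbitrarily small neighborhood of any objective with many tied optima (Proposition 6). It therefore survives some natural promises.

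**Corollary 2 (Monotone submodular objectives).** *Let $H$ be complete on $r$ candidates, with $2\le d\le k\le r-d$. Even if $F\in\mathcal G_{H,d}$ is promised to be monotone and submodular, $q\ge1$ calls find an optimum with worst-case probability at most $q/\binom rd$.*

### 3.3 Approximate deployment

The hard instances for Theorem 1 have coefficients of very different sizes, so a failure may cost only a tiny fraction of the objective's range. We next allow such losses.

**Theorem 3 (Square-root limit).** *For every linear class $\mathcal G$ of dimension $D$ and every $0<\varepsilon\le0.49$,*

$$Q_\varepsilon(\mathcal G)\ge c\min\Big\{\sqrt{\frac D\varepsilon},\frac D{\log D}\Big\}\qquad\text{and}\qquad Q_\varepsilon(\mathcal G)\ge c\min\Big\{\frac1\varepsilon,D\Big\}.$$

*Both bounds hold even if a call may return any chosen linear functional of $F$.*

In words, no interaction graph, deployment budget, or choice of linear features reduces the worst-case cost below order $\sqrt D$. At accuracy $1/D$, deployment costs a constant fraction of recovery.

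Some restriction to $\varepsilon<1/2$ is necessary. For an additive objective with no cardinality limit, the better of $\varnothing$ and $S$ is a $1/2$-deployment.

## 4 Examples

**The easiest linear class.** The following standard guarantee shows that the first bound of Theorem 3, as a statement about all classes, can be improved by at most a factor $O(\log D)$.

**Proposition 4 (Lanczos method).** *For quadratic forms on the unit sphere of $\mathbb R^r$, where $r\ge2$ and $D=\binom{r+1}2$, and for $0<\varepsilon\le0.49$,*

$$Q_\varepsilon\le\min\{D,\ C\sqrt{D/\varepsilon}\,\log D\}.$$

**A pairwise graph-induced class.** The rows and columns of a grid, taken as footprints, have direct-overlap graph $K_{r,r}$. Here the saving is available with ordinary subset queries.

**Theorem 5 (Deployment without recovery).** *Let $H=K_{r,r}$, $d=2$ and $k=2r$, so that $D=(r+1)^2$. Then*

$$c\sqrt D\le Q_{0.45}(\mathcal G_{H,2})\le C\sqrt D\log^5D.$$

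**The source paper's budget.** The pairwise CA-HepPh model in its Table 3 has $D=291$. By Theorem 1, every 35-call algorithm finds the optimum of some objective in that class with probability below $0.13$. The exact optima reported with 35 calls thus reflect properties of the tested objectives beyond their clique structure.

## 5 Conclusion

On finite domains, exact deployment over a full linear class is as costly as recovery, in proportion to the success probability. At relative regret $\varepsilon\le0.49$, the least possible cost is $\min\{D,\sqrt{D/\varepsilon}\}$ up to a logarithmic factor.

Individual classes can be harder than this universal bound. Among graph-induced classes, we have shown near-tightness for $\varepsilon\le1/D$ and, on unconstrained complete bipartite graphs, for $0.45\le\varepsilon\le0.49$. We leave their exact complexity at intermediate accuracies open.

## REFERENCES

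N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 6, 1955.

Anonymous. Certified end-to-end graph-induced surrogate compression for black-box local intervention. Under review, ICLR, 2027.

S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

A. De, S. Nadimpalli, and R. Servedio. Convex influences. *ITCS*, 2022.

J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

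Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

D. H. Gottlieb. A certain class of incidence matrices. *Proc. AMS*, 17, 1966.

A. Graur, T. Pollner, V. Ramaswamy, and S. M. Weinberg. New query lower bounds for submodular function minimization. *ITCS*, 2020.

S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity*, 8, 1992.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31, 1979.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

D. R. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika*, 26, 1979.

D. Needell, W. Swartworth, and D. Woodruff. Testing positive semidefiniteness using linear measurements. *FOCS*, 2022.

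R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

O. Plevrakis, S. Ragavan, and S. M. Weinberg. On the cut-query complexity of approximating max-cut. *ICALP*, 2024.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

J. A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*, 2009.

# Appendix

## A Additional Formal Results

**Proposition 6 (Local form of Theorem 1).** *Let $X$ be finite, let $F_0\in\mathcal G$ have maximizer set $X_0$, and put $D_0=\dim(\mathcal G|_{X_0})$. If success is required only in a neighborhood of $F_0$, then Theorem 1(a) and (b) hold with $D_0$ in place of $D$.*

For Theorem 3, fix a norm $\|\cdot\|$ on $\mathbb R^n$ and a number $\alpha\in[4/n,4]$. An *$(m,\eta)$-certifier* makes $m$ adaptive linear queries to $\theta\in\mathbb R^n$ and outputs a number $A$ such that:

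- $0\le A\le\|\theta\|$ for every input and every random seed;
- for each input, the *failure* event $A<e^{-\alpha}\|\theta\|$ has probability at most $\eta$.

Given Euclidean coordinates, write $|\cdot|$ for the Euclidean norm, $g_E$ for a standard Gaussian vector in a subspace $E$, and $g=g_{\mathbb R^n}$. For $\dim E\ge n/2$, define

$$\pi_E(\rho)=\Pr(\|g_E\|\le\rho),\qquad W(E)=\min_{\rho>0}\rho\,\pi_E(\rho)^{-\alpha}.$$

Since $\alpha\dim E>1$, the minimized expression diverges at $0$ and at $\infty$. A minimizer $\rho_E$ therefore exists, and

$$\rho_E\le W(E),\qquad\pi_E(e^t\rho_E)\le e^{t/\alpha}\pi_E(\rho_E)\quad\text{for all }t\in\mathbb R.\tag{1}$$

**Lemma 7 (Balanced coordinates, after Lewis).** *For each $s\ge1$ there are coordinates in which $\mathbb E\|g\|^s=1$ and $(\mathbb E\|g_N\|^s)^{1/s}\ge(\dim N)/n$ for every subspace $N$.*

**Lemma 8 (Upper tail).** *An $(m,0.1)$-certifier with $1\le m\le n/8$ satisfies $m(m\alpha+1/\alpha)\ge cn$.*

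**Lemma 9 (Lower tail).** *An $(m,0.1)$-certifier with $1\le m\le n/8$ satisfies $m\ge1/(3\alpha)$. If also $m\alpha^2\le1/18$, then in any coordinates each subspace $E$ with $\dim E\ge3n/4$ has a subspace $N$ of codimension $m$ such that*

$$W(N)\le W(E)\exp\big(-1/(150\alpha m)\big).$$

**Lemma 10 (A floor for $W$).** *Use the coordinates of Lemma 7 with $s=1$. Suppose $\alpha\le1$ and there is an $(m',10^{-4}n^{-2})$-certifier with $m'\le n/4$. Then $W(E)\ge1/18$ whenever $\dim E\ge3n/4$.*

The last lemma is used for Theorem 5.

**Lemma 11 (Vector solution).** *Let $M$ be an unknown nonzero $n\times n$ matrix, $n\ge2$, and put $\Lambda=\max_{x,y\in\{\pm1\}^n}x^\top My$. From $O(n\log^5n)$ values $x^\top My$ at sign vectors, one can find unit vectors $u_i,v_j$ such that $\sum_{i,j}M_{ij}\langle u_i,v_j\rangle\ge0.99\Lambda$ with probability at least $0.99$.*

## B Proofs

### B.1 Exact Deployment

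#### B.1.1 Proof of Proposition 6

**Hard instances.** The evaluation functionals at the points of $X_0$ have a convex hull of dimension $D_0-1$. A complete flag of its faces gives sets

$$X_0\supsetneq X_1\supsetneq\dots\supsetneq X_{D_0-1}\ne\varnothing$$

and functions $R_j\in\mathcal G$ with $R_j=0$ on $X_j$ and $R_j>0$ on $Y_j=X_{j-1}\setminus X_j$. Put $Y_{D_0}=X_{D_0-1}$ and $R_0=1$. For $i\in\{1,\dots,D_0\}$, let

$$F^{(i)}=F_0+\sum_{j=0}^{D_0-1}\theta_jR_j,\qquad\theta_j=\sigma_j\lambda^{j+1}u_j.$$

The $u_j$ are independent and uniform on $[1,2]$. The sign $\sigma_j$ is $+1$ for $j\in\{0,i\}$ and $-1$ otherwise.

For small $\lambda>0$, these functions lie in the given neighborhood. The difference $F^{(i)}-\max F_0-\theta_0$ is negative outside $X_0$, has sign $\sigma_j$ on $Y_j$ for $j<D_0$, and vanishes on $Y_{D_0}$. Hence all maximizers of $F^{(i)}$ lie in $Y_i$.

**Each call reveals one sign.** A call returns a known constant plus a linear form in $\theta$. Process the calls by Gaussian elimination, expressing each eliminated variable as a known affine function of the remaining ones.

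If a new form involves no remaining variable after substitution, its answer is already known. Otherwise call it *informative*, and eliminate the least remaining index $j$ that occurs in it. The answer is equivalent to

$$\theta_j+\sum_{l>j\text{ remaining}}a_l\theta_l=\sigma_j\lambda^{j+1}u_j'.$$

There are finitely many possible sequences of informative queries, so the $a_l$ are bounded independently of $\lambda$. Thus $u_j'-u_j=O(\lambda)$, and this shift depends only on the other remaining variables.

Suppose the remaining variables are independent and uniform given the past. Replacing $u_j'$ by a fresh uniform variable then changes its joint law with the others by $O(\lambda)$ in total variation, and restores the supposition for the next call. There are at most $D_0$ informative calls. The run is therefore within $O(\lambda)$ of an ideal run in which each informative call reveals one sign and an independent uniform number. The first call reveals only $\sigma_0$, because $R_0=1$.

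**Counting successes.** Couple the ideal runs for all $i$ by using the same seed and fresh variables. Suppose the run with $i=D_0$ makes $T$ informative calls. It reads $(T-1)_+$ signs other than $\sigma_0$. Run $i$ coincides with it unless $\sigma_i$ is among these, and its output lies in at most one $Y_i$. So at most $\max\{T,1\}$ runs succeed, which gives

$$pD_0\le\mathbb E\max\{T,1\}+O(\lambda).$$

Since $T\le D_0$, the expectation differs by $O(\lambda)$ between the ideal and real runs. Letting $\lambda\to0$ proves both bounds. ∎

#### B.1.2 Proof of Theorem 1 and Corollary 2

Taking $F_0=0$ proves (a) and (b). For the last statement, list the cliques as $U_1,\dots,U_{D-1}$ in nonincreasing order of size. Use $R_j(B)=\mathbf 1\{U_j\subseteq B\}$, and let $X_j$ consist of the deployments containing none of $U_1,\dots,U_j$. Then $U_j\in Y_j$ and $Y_D=\{\varnothing\}$. For $i<D$, the deployments that beat $\varnothing$ under $F^{(i)}$ are exactly those in $Y_i$. The same proof applies.

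For Corollary 2, take $F_0(B)=2r|B|-|B|^2$. All its marginal gains are positive, and all its mixed second differences equal $-2$. Every sufficiently close member of the class is therefore monotone and submodular. The maximizers of $F_0$ are the $k$-sets. For $d\le k\le r-d$, the inclusion matrix of $d$-sets against $k$-sets has rank $\binom rd$ (Gottlieb, 1966). Hence $D_0\ge\binom rd$. ∎

### B.2 The Square-Root Limit

#### B.2.1 Gaussian Transcripts

Restrict a certifier to a subspace $E$ of dimension greater than $m$. By orthogonalizing and padding, we may assume that its queries $a_1,\dots,a_m$ are orthonormal vectors in $E$. Its *transcript* consists of the seed and the answers $y\in\mathbb R^m$.

By induction on the queries, the input $\mu g_E$ produces answers $y\sim\mathcal N(0,\mu^2I_m)$, independent of the seed. For $\mu=1$, conditionally on the transcript,

$$g_E=v+g_N,\qquad v=\sum_iy_ia_i,\qquad N=E\cap\{a_1,\dots,a_m\}^\perp.$$

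All points of $v+N$ give the same transcript, so

$$A\le\|v+z\|\quad\text{for every }z\in N.\tag{2}$$

Prékopa's theorem states that marginals of log-concave functions are log-concave. Hence $\Pr(\|tv+g_N\|\le\rho)$ is log-concave in $(t,\rho)$. It is also even in $t$, which gives Anderson's inequality:

$$\Pr(\|tv+g_N\|\le\rho)\text{ is nonincreasing in }t\ge0.\tag{3}$$

#### B.2.2 Proof of Lemma 7

The function $\ell(T)=(\mathbb E\|Tg\|^s)^{1/s}$ is a norm on matrices. Maximize $|\det T|$ subject to $\ell(T)\le1$, and change coordinates so that the maximizer is $I$. Then $\ell(I)=1$. If $P$ is the orthogonal projection onto $N$ and $\delta>0$, maximality gives

$$(1+\delta)^{\dim N}=\det(I+\delta P)\le\ell(I+\delta P)^n\le(1+\delta\ell(P))^n.$$

Differentiating at $\delta=0$ gives $\ell(P)\ge(\dim N)/n$. ∎

#### B.2.3 Proof of Lemma 8

Let $s=C_1(m\alpha+1/\alpha)$ for a large constant $C_1$, and use the coordinates of Lemma 7. Let $a$ be the median of $\|g\|$, and put $\mu=e^{3\alpha}$.

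On input $\mu g$, the event $\mathcal E=\{A\ge e^{2\alpha}a\}$ has probability at least $0.45$. Since $\alpha\le4$, the relative entropy of this transcript with respect to the transcript on input $g$ is

$$\tfrac m2(\mu^2-1-2\log\mu)\le Cm\alpha^2.$$

The standard inequality $P(\mathcal E)\log(1/P'(\mathcal E))\le\mathrm{KL}(P\|P')+\log2$ shows that $\mathcal E$ has probability at least $e^{-C(m\alpha^2+1)}$ on input $g$. Since $A\le\|g\|$ and $\mathbb E\|g\|^s=1$, we obtain, for large $C_1$,

$$(e^\alpha a)^s\le\exp\big(-\alpha s+C(m\alpha^2+1)\big)\le0.1.$$

On input $g$, the transcript event $\mathcal T=\{A\le a\}$ has probability at least $1/2$. On this event, either the certifier fails or $\|g\|\le e^\alpha a$. Failure has probability at most $0.1$ for each fixed input, so

$$\mathbb E\big[\|g\|^s\mathbf 1_{\mathcal T}\big]\le0.1+0.1.$$

For every transcript, however, (3) and Lemma 7 give

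$$\mathbb E\|v+g_N\|^s\ge\mathbb E\|g_N\|^s\ge(1-m/n)^s\ge1-sm/n.$$

Therefore $\frac12(1-sm/n)\le0.2$, so $sm\ge0.6n$. ∎

#### B.2.4 Proof of Lemma 9

Fix $E$ with $\dim E\ge3n/4$. Put $\rho=\rho_E$, $\beta=3\alpha$ and $\mu=e^\beta$. Run the certifier on $g_E=v+g_N$, and stretch the observed component:

$$g'=\mu v+g_N.$$

We estimate $\Pr(\|g'\|\le\rho)$ in two ways.

**Using the certificate.** By (2), $\|g'\|\ge\mu A$. Apply (3) on each transcript with $\mu A\le\rho$, separate the failures, and use (1):

$$\begin{aligned}\Pr(\|g'\|\le\rho)&\le\Pr(\mu A\le\rho,\ \|g_E\|\le\rho)\\&\le0.1\,\pi_E(\rho)+\pi_E(e^{-2\alpha}\rho)\\&\le(0.1+e^{-2})\pi_E(\rho)\le e^{-1}\pi_E(\rho).\end{aligned}\tag{4}$$

**Using a change of measure.** Consider the query procedure that divides each answer by $\mu$ before passing it to the certifier. Let $y$ be its undivided answers on input $g_E$. The decomposition in B.2.1 applies to this procedure too.

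Replace the law of $y$ by $\mathcal N(0,\mu^2I_m)$, keeping the conditional law of the unobserved component. Then $y/\mu$ is standard Gaussian, and the resulting vector has exactly the law of $g'$. The density of this replacement is

$$w(y)=\exp(-\beta m+b|y|^2),\qquad b=\tfrac12(1-e^{-2\beta})\in[\beta-\beta^2,\beta].$$

Let $\nu$ be the law of this procedure's transcript given $\|g_E\|\le\rho$. Then (4) says that

$$\mathbb E_\nu w\le e^{-1}.\tag{5}$$

Since $w\ge e^{-\beta m}$, this proves $m\ge1/(3\alpha)$.

**Finding the subspace.** Define $e^L=\sup_N\pi_N(\rho)/\pi_E(\rho)$, over subspaces $N$ of codimension $m$ in $E$. By Bayes' rule and (3), the density of $\nu$ with respect to the unconditioned transcript is at most $e^L$. For $t>0$, Jensen's inequality gives

$$t\,\mathbb E_\nu(m-|y|^2)\le L+tm-\tfrac m2\log(1+2t)\le L+mt^2.$$

Optimizing over $t$ yields $\mathbb E_\nu|y|^2\ge m-2\sqrt{mL}$. Applying Jensen's inequality to (5), we obtain

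$$1\le-\mathbb E_\nu\log w\le\beta^2m+2\beta\sqrt{mL}.$$

If $m\alpha^2\le1/18$, then $\beta^2m\le1/2$, and so $L\ge1/(144\alpha^2m)$. Some $N$ therefore satisfies

$$\pi_N(\rho)\ge\pi_E(\rho)\exp\big(1/(150\alpha^2m)\big).$$

The conclusion follows from $W(N)\le\rho\,\pi_N(\rho)^{-\alpha}$. ∎

#### B.2.5 Proof of Lemma 10

Lemma 7 and Jensen's inequality give $(\dim N)/n\le\mathbb E\|g_N\|\le1$ for all $N$. Applying this to lines shows that

$$|\theta|/n\le\|\theta\|\le2|\theta|.$$

Put $\rho=\rho_E$. If $\rho\le1/(2n)$, the set $\{\|\theta\|\le2\rho\}$ lies in the Euclidean unit ball. Then $\pi_E(2\rho)\ge e^{-1/2}2^{3n/4}\pi_E(\rho)$, which contradicts (1) because $1/\alpha\le n/4$. Hence $\rho>1/(2n)$.

Run the given certifier on $g_E$, and let $\eta=10^{-4}n^{-2}$. For each transcript, write $h(t)=\Pr(\|v+g_N\|\le t)$. If $h(\rho)>0$, then $A\le\rho$ by (2). The certifier then fails at every point of $v+N$ with norm above $e^\alpha\rho$. By (1),

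$$\mathbb E\Big[\mathbf 1\{h(\rho)>0\}\big(h(e^{2\alpha}\rho)-h(e^\alpha\rho)\big)\Big]\le\eta\,\pi_E(e^{2\alpha}\rho)\le e^2\eta\,\mathbb Eh(\rho).$$

We can therefore fix a transcript with

$$h(\rho)>0,\qquad h(e^{2\alpha}\rho)\le(1+8\eta)h(e^\alpha\rho).$$

The vector $v$ is the Euclidean shortest point of $v+N$, so $|v|\le n\rho$ and $\|v\|\le2n\rho$. Also $\mathbb E\|g_N\|\le1<2n\rho$. Markov's inequality gives $h(22n\rho)\ge0.9$. Since $\log h$ is concave and $e^{2\alpha}-e^\alpha\ge\alpha$,

$$\log h(22n\rho)-\log h(e^\alpha\rho)\le\frac{22n}\alpha\cdot8\eta\le44n^2\eta<0.01.$$

Thus $h(e^\alpha\rho)>1/2$. By (3), the median of $\|g_N\|$ is at most $e\rho$.

The mean of a norm of a Gaussian vector is at most three times its median. Indeed, let $b$ be the Lipschitz constant of the norm on $N$. The norm dominates the absolute value of a linear functional of Euclidean length $b$, so its median is at least $0.67b$. The Gaussian Poincaré inequality bounds its standard deviation, and hence the gap between mean and median, by $b$.

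Finally, $\dim N\ge n/2$, so $1/2\le\mathbb E\|g_N\|\le3e\rho\le9W(E)$. ∎

#### B.2.6 Proof of Theorem 3

Suppose $q$ linear queries suffice. No point is an $\varepsilon$-deployment for both a nonconstant $F$ and $-F$, so $q\ge1$. We may therefore assume that $D$ is large. By monotonicity in $\varepsilon$, it suffices to treat $\varepsilon\ge1/D$.

On a complement of the constants, $\operatorname{osc}$ is a norm in dimension $n=D-1$. Put $\alpha=8\varepsilon\in[4/n,4]$. For $\varepsilon\le0.49$ we have $1-2\varepsilon\ge e^{-\alpha}$.

Run the algorithm independently $t$ times on each of $F$ and $-F$. Evaluate $F$ at all the outputs, and let $A$ be the largest value minus the smallest. This is a $(2t(q+1),\,2\cdot3^{-t})$-certifier. We obtain:

- an $(m,0.1)$-certifier with $m\le12q$;
- an $(m',10^{-4}n^{-2})$-certifier with $m'\le Cq\log n$.

If $m>n/8$, both bounds hold. Otherwise Lemma 9 gives $q\ge c/\varepsilon$, which is the second bound. For the first bound, there are three cases.

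1. If $m\alpha^2>1/18$, Lemma 8 gives $19m^2\alpha\ge cn$.
2. If $m'>n/4$, then $q\ge cD/\log D$.
3. Otherwise $\alpha\le1$, and Lemma 10 applies. In its coordinates, Markov's inequality gives $W(\mathbb R^n)\le2\cdot2^\alpha\le4$. Apply Lemma 9 successively $\lfloor n/(4m)\rfloor\ge n/(8m)$ times. The final subspace $E$ has dimension at least $3n/4$, so
$$\frac1{18}\le W(E)\le4\exp\Big(-\frac n{1200\,\alpha m^2}\Big).$$

Cases 1 and 3 both give $m^2\alpha\ge cn$, and hence $q\ge c\sqrt{D/\varepsilon}$. ∎

### B.3 The Examples

#### B.3.1 Proof of Proposition 4

We may assume $\varepsilon\ge1/D$. By homogeneity, one call evaluates $f(x)=x^\top Mx$ at any vector. The identity $2(Mx)_i=f(x+e_i)-f(x)-f(e_i)$ gives $Mx$ in $O(r)$ calls. Thus $O(rt)$ calls suffice to maximize the Rayleigh quotient over $\operatorname{span}(g,Mg,\dots,M^tg)$, where $g$ is Gaussian.

For the analysis, shift and scale a nonconstant objective so that its extreme eigenvalues are $0$ and $1$. With probability at least $2/3$, the top eigenspace carries a fraction at least $c/r$ of $|g|^2$. A rescaled Chebyshev polynomial $P$ of degree $t=O(\varepsilon^{-1/2}\log(r/\varepsilon))$ has $|P|\le1$ on $[0,1-\varepsilon/2]$ and $P(1)^2\ge2r/(c\varepsilon)$. The vector $P(M)g$ then has at most a fraction $\varepsilon/2$ of its squared norm on eigenvalues below $1-\varepsilon/2$. Its Rayleigh quotient is at least $1-\varepsilon$. ∎

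#### B.3.2 Proof of Lemma 11

For bounded $n$ we can recover $M$, so assume that $n$ is large. We first allow exact products with $M$ and $M^\top$. Fix a small absolute constant $\delta>0$ and an even integer $t=O(\log n)$ with $n(1-\delta)^{2t}\le\delta^2$.

**Potential.** For $a,b\in\mathbb R^n$, define probability vectors $p_i\propto e^{a_i}$ and $p'_j\propto e^{b_j}$. Put

$$K_{ij}=\frac{M_{ij}}{\sqrt{p_ip'_j}},\qquad Z=\operatorname{tr}(KK^\top)^t,\qquad\Psi(a,b)=\frac1t\log Z.$$

Testing $K$ on the unit vectors $(\sqrt{p_i}x_i)$ and $(\sqrt{p'_j}y_j)$ gives $\|K\|_{\rm op}\ge\Lambda$. Hence $\Psi\ge2\log\Lambda$. Since $|M_{ij}|\le\Lambda$, we also have $\Psi(0,0)\le2\log\Lambda+4\log n$. Differentiation gives

$$\nabla_a\Psi=p-\frac{\operatorname{diag}((KK^\top)^t)}Z,\qquad\nabla_b\Psi=p'-\frac{\operatorname{diag}((K^\top K)^t)}Z.$$

Along any direction with entries in $[-1,1]$, we have $\Psi''\le6t$. To see this, treat $e^{-a}$ and $e^{-b}$ as diagonal matrices and write

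$$\Psi=\log\sum_ie^{a_i}+\log\sum_je^{b_j}+\frac1t\log\widetilde Z,\qquad\widetilde Z=\operatorname{tr}(e^{-a}Me^{-b}M^\top)^t.$$

The first two terms contribute at most $2$. The derivative $\widetilde Z''$ is a sum of $(2t)^2$ traces with diagonal contractions inserted. Each is at most $\widetilde Z$ by Hölder's inequality for Schatten norms. So $\Psi''\le2+4t\le6t$.

**Descent.** At each step, draw a fresh $n\times\ell$ matrix $G$ with independent $\mathcal N(0,1/\ell)$ entries, where $\ell=O(\log n)$. By the chi-square tail bound, the squared row norms of $(KK^\top)^{t/2}G$ and $(K^\top K)^{t/2}G$ estimate the two diagonals within factors $1\pm\delta/20$, except with probability $n^{-10}$. After normalization, they give an estimate $\widehat\nabla$ within $\delta$ of $\nabla\Psi$ in $\ell_1$.

Start at $(0,0)$. While $\|\widehat\nabla\|_1\ge2\delta$, move by $-\frac\delta{6t}\operatorname{sign}\widehat\nabla$. Each step lowers $\Psi$ by at least $\delta^2/(12t)$. The process stops after $O(t\log n)$ steps, with $\|\nabla\Psi\|_1\le3\delta$. It uses $O(\log^4n)$ products. Each coordinate moves by $O(\log n)$ in total, so all $p_i,p'_j$ remain at least $n^{-C}$.

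**Output.** Take a singular value decomposition $K=O_1\Sigma O_2^\top$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. With a fresh $G$, set

$$V=(K^\top K)^{t/2}G/\sqrt Z,\qquad U=KV/\sigma_1,\qquad U_0=O_1O_2^\top V.$$

Return the normalized rows $u_i$ of $U$ and $v_j$ of $V$, choosing arbitrary unit vectors for zero rows. This requires neither $Z$ nor the decomposition.

By the same tail bound, with high probability the squared row norms of $U_0$ and $V$ are within $4\delta$ of $p$ and $p'$ in $\ell_1$, and

$$\|U-U_0\|_F^2\le2\sum_i(1-\sigma_i/\sigma_1)^2\sigma_i^{2t}/Z\le2\big(\delta^2+n(1-\delta)^{2t}\big)\le4\delta^2.$$

Let $\bar U$ and $\bar V$ have rows $\sqrt{p_i}u_i$ and $\sqrt{p'_j}v_j$. The inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ shows that $\|\bar U-U\|_F$ and $\|\bar V-V\|_F$ are $O(\sqrt\delta)$. Since $\langle U,KV\rangle=\sigma_1\|U\|_F^2$, for small enough $\delta$ we get

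$$\sum_{i,j}M_{ij}\langle u_i,v_j\rangle=\langle\bar U,K\bar V\rangle\ge(1-O(\sqrt\delta))\sigma_1\ge0.99\Lambda.$$

**Products from calls.** For a sign vector $y$, the product $My$ costs $n+1$ calls, obtained by flipping one coordinate of $x$ at a time. Any real vector $z$ is within $2^{-J}\|z\|_\infty$, coordinatewise, of $\|z\|_\infty\sum_{l=1}^J2^{-l}y^{(l)}$ for suitable sign vectors $y^{(l)}$.

Because $p_i,p'_j\ge n^{-C}$, taking $J=O(\log n)$ computes $Kz$ or $K^\top z$ with error at most $n^{-20}\sigma_1|z|$. Over $t+1$ successive products, the error relative to the corresponding power of $\sigma_1$ is $O(tn^{-20})|z|$. Since $\sigma_1^t\le\sqrt Z$, all the normalized matrices above have Frobenius error at most $n^{-10}$ with high probability. The preceding estimates absorb this error. The total is $O(n\log^5n)$ calls. ∎

#### B.3.3 Proof of Theorem 5

The lower bound follows from Theorem 3. For the upper bound, we may assume that $F$ is nonconstant.

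Put $n=r+1$. Encode a deployment by sign vectors $x,y\in\{\pm1\}^n$ with $x_n=y_n=1$. For any known $\tau$, we have $F-\tau=x^\top My$ for some matrix $M$. By changing the overall signs of $x$ and $y$, one call evaluates this form at any pair of sign vectors. In particular, $\Lambda=\max|F-\tau|$.

Krivine's theorem states that for any unit vectors $u_i,v_j$ there are random signs with

$$\mathbb Ex_iy_j=\kappa\langle u_i,v_j\rangle,\qquad\kappa=\tfrac2\pi\log(1+\sqrt2)>0.561.$$

Apply it to the output of Lemma 11. The resulting value has mean at least $0.555\Lambda$ and never exceeds $\Lambda$. It is therefore at least $0.55\Lambda$ with probability at least $0.01$. Keeping the best of constantly many samples gives, with overall probability at least $0.98$, a deployment $B$ with $|F(B)-\tau|\ge0.55\Lambda$.

Start with $\tau=F(\varnothing)$. If $F(B)\ge\tau$, return $B$, since

$$\max F-F(B)\le0.45(\max F-\tau)\le0.45\operatorname{osc}F.$$

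Otherwise replace $\tau$ by $F(B)$ and repeat. Because $\Lambda\ge\frac12\operatorname{osc}F$, each replacement lowers $\tau$ by at least $0.275\operatorname{osc}F$. This can happen at most three times. Four rounds, each capped at $O(n\log^5n)$ calls, therefore succeed with probability at least $0.92$. ∎
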